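# What Remains of an ω-regular Constraint when a Policy Is Made Stationary

Claude

*Autonomous unpublished manuscript*

## Abstract

Every policy for a discounted Markov Decision Process (MDP) has a *stationary twin* that earns the same expected return for every reward function. This paper asks what the twin can do when the original policy meets a hard ω-regular constraint. We first show that the constraints which always pass to the twin are exactly those combining an invariant with the infinite repetition of a regular pattern. Next, for an arbitrary ω-regular constraint, we determine the exact worst-case exponent of the probability that the twin produces given letter frequencies. The upper bound is independent of the MDP and holds on continuous state spaces. It follows that the twin's possible long-run frequencies are obtained by relaxing flow balance in the constraint automaton to a relative entropy of at most $\ln(1/\gamma)$. Finally, we show that the worst-case excess of the twin's average cost is either zero or of order $1-\gamma$, $(1-\gamma)^{3/4}$, or $(1-\gamma)^{1/2}$, and that the automaton determines which.

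## 1 Introduction

Discounted rewards cannot tell whether an agent has memory. Given any policy, record how often it takes each action in each state, with weight $\gamma^t$ at time $t$, and play in these proportions. The resulting stationary policy, which we call the *twin*, has the same expected return for every reward function. It is also what one obtains by cloning a policy from its discounted visits.

Hard constraints are more discerning. Zeitler et al. (2024) optimize discounted rewards subject to an almost-sure fairness constraint. They obtain near-optimal stationary policies by proving that the twin of a certain fair, finite memory policy is again fair. For other ω-regular constraints, they first add the state of an automaton to the MDP. We ask what the constraint itself implies about the twin, when no automaton state is supplied.

Our first result identifies the constraints that survive intact in finite MDPs. They are invariance, fairness with respect to a regular set of patterns, and conjunctions of the two (Theorem 3.1).

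Our main result shows that every constraint still restricts the twin quantitatively, and computes the restriction exactly. We give a convex function $I$ such that the twin produces letter frequencies $x$ over $n$ steps with probability at most $e^{-nI(x)}$, up to a polynomial factor that does not depend on the MDP. Finite MDPs approach this exponent (Theorems 4.1 and 4.2).

We then apply this to average costs (Theorem 5.1). Suppose, for example, that a policy takes an emergency action at most once in its life. Its twin takes that action with normalized discounted frequency at most $1-\gamma$. The twin's worst-case *long-run* frequency, however, is asymptotic to $\sqrt{(1-\gamma)/2}$. At $\gamma=0.995$, the value used in the experiments of Zeitler et al., these are one step in 200 and one step in 20.

**Related Work.** The reward equivalence of a policy and its twin is classical (Puterman, 1994). Laroche et al. (2022) prove it on general spaces. They note that the two trajectory distributions can differ, and show that finite trajectories of the policy are absolutely continuous with respect to those of the twin. This does not limit what else the twin may do. Mambelli et al. (2024) compare the discounted and long-run distributions of a chain using its speed of convergence. We make no mixing assumption.

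Discounted optimization under logical constraints is also studied by Kalagarla et al. (2020), Savas et al. (2021), and Hahn et al. (2023). The closest result to ours is Theorem 3.2 of Zeitler et al. (2024), whose argument we follow for the sufficiency half of Theorem 3.1. Chatterjee et al. (2004) study the related question of when randomization can replace memory for Muller objectives.

Our proofs use the method of types and change of measure (Dembo & Zeitouni, 1998). The exponent involves the weighted Jensen–Shannon divergence (Lin, 1991), and the calculation of its zero set is the one behind capacity per unit cost (Verdú, 1990). The repeated square roots in Section 5 resemble those in the error bounds of Sturm (2000).

## 2 Markov Decision Processes and Stationary Twins

**Notation.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, $H$ for entropy, and $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. Fix a finite alphabet $\Sigma$ and a discount factor $\gamma\in(0,1)$. Put $\lambda=\ln(1/\gamma)$, so that $\lambda\sim1-\gamma$ as $\gamma\to1$.

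**MDPs and Policies.** An MDP $M=(Q,A,\Delta,\iota,L)$ has states $Q$, actions $A$, a partial transition function $\Delta$, an initial distribution $\iota$, and a labeling $L:Q\times A\to\Sigma$. The sets $Q$ and $A$ are finite unless stated otherwise. A policy may use the history and private randomness. The *trace* of a run $s_0a_0s_1a_1\cdots$ is $L(s_0,a_0)L(s_1,a_1)\cdots$, and $\hat x_n\in\mathcal D(\Sigma)$ is the empirical distribution of its first $n$ letters. A policy *satisfies* $T\subseteq\Sigma^\omega$ if its trace is in $T$ with probability 1.

Labels, like rewards, may depend on actions. Our guarantees therefore cover state labelings too, but our necessity and sharpness statements use action labels.

**Twins.** Let $\tau$ be independent of the run, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. The *twin* $\sigma_*$ of a policy $\sigma$ plays, in state $s$, the conditional law under $\sigma$ of $a_\tau$ given $s_\tau=s$.

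**Proposition 2.1** (Puterman, 1994; Laroche et al., 2022). *The pair $(s_\tau,a_\tau)$ has the same law under $\sigma$ and $\sigma_*$. Hence the two policies have the same expected discounted return for every bounded reward function.*

**Constraints.** Fix a non-empty ω-regular $T\subseteq\Sigma^\omega$ and a nondeterministic Büchi automaton for it, with vertices $V$ and labeled edges $E$. We assume that every vertex lies on an accepting run. An edge $e$ goes from $e^-$ to $e^+$. For $\xi\in\mathcal D(E)$, let $\xi^-$, $\xi^+$ and $\xi^\Sigma$ be the distributions of the source, target and letter of an edge drawn from $\xi$.

## 3 Constraints that Survive

Say that $T$ *survives* if, in every finite MDP, the twin of every policy satisfying $T$ also satisfies $T$.

**Theorem 3.1.** *$T$ survives if and only if $T=(\Gamma^*R)^\omega$ for some $\Gamma\subseteq\Sigma$ and some regular $R\subseteq\Gamma^+$.*

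*Proof Sketch.* A twin can switch between two runs wherever they share a state. This forces all non-empty residuals of $T$ to coincide. A twin can also repeat forever a detour that the policy takes only once. This forces acceptance to be witnessed by recurring patterns. The full proof is in Appendix B.1. □

Invariance is the case $R=\Gamma$, and fairness is the case where $\Gamma=\Sigma$ and $R$ is a set of letters.

## 4 The Exact Exponent

The edge frequencies $\xi$ of a long path in the automaton are almost balanced: $\xi^-\approx\xi^+$. The twin need not follow a path, and we measure how costly an imbalance is. For $\theta\in[0,1]$, put $m_\theta=(1-\theta)\xi^-+\theta\xi^+$, and define

$$\varphi_\xi(\theta)=H(m_\theta)-(1-\theta)H(\xi^-)-\theta H(\xi^+)-\theta\lambda,$$

$$J(\xi)=\max_{\theta\in[0,1]}\varphi_\xi(\theta),\qquad I(x)=\min\{J(\xi)\mid \xi^\Sigma=x\},$$

with $\min\emptyset=\infty$. Thus $J(\xi)$ is the capacity, net of cost, of a two-input channel with output laws $\xi^-$ and $\xi^+$, where the second input costs $\lambda$. The function $J$ is continuous and convex. So $I(x)$ is the value of a convex program with one variable per edge, and no determinization is needed.

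**Theorem 4.1.** *Let $M$ be an MDP with standard Borel state and action spaces, and let $\sigma$ satisfy $T$. For every $n\ge1$ and $F\subseteq\mathcal D(\Sigma)$,*

$$\Pr\nolimits_{\sigma_*}(\hat x_n\in F)\le\frac{2(n+1)^{|E|}}{1-\gamma}\exp\Big(-n\inf_{x\in F}I(x)\Big).$$

*Proof Sketch.* We attach to each step of the twin an automaton edge that $\sigma$ might have been using. The sources of these edges give a product with expectation 1. Their targets give a product whose expectation is at most $\gamma^{-n}/(1-\gamma)$. Hölder's inequality combines the two and eliminates all quantities that depend on the MDP. Details are in Appendix B.2. □

The exponent cannot be improved for any constraint or any discount factor.

**Theorem 4.2.** *Let $I(x)<\infty$, let $G$ be a neighborhood of $x$, and let $\epsilon>0$. There are a finite MDP and a policy $\sigma$ satisfying $T$ such that*

$$\liminf_{n\to\infty}\tfrac1n\ln\Pr\nolimits_{\sigma_*}(\hat x_n\in G)\ge-I(x)-\epsilon.$$

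*If $I(x)=0$, they can be chosen so that, under $\sigma_*$, $\hat x_n$ converges almost surely to a point of $G$.*

*Proof Sketch.* We arrange states on a line, with discounted weights that decrease geometrically. On the line, the twin draws automaton edges independently, and so performs a random walk. The desired edge frequencies give the walk a drift towards the lighter states, where it can continue for a long time. Details are in Appendix B.3. □

The zero set of $I$ has a simple description, which also yields the almost-sure behavior.

**Corollary 4.3.** *The zero set of $I$ is*

$$\mathcal F_\gamma=\{\xi^\Sigma\mid \xi\in\mathcal D(E),\ D(\xi^+\|\xi^-)\le\ln(1/\gamma)\}.$$

*It is the smallest closed set that almost surely contains all limit points of $(\hat x_n)$, for every MDP and every twin of a policy satisfying $T$.*

*Proof.* The function $\varphi_\xi$ is concave, and $\varphi_\xi(0)=0$. For $0<\theta<1$, direct calculation gives

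$$\varphi_\xi(\theta)=(1-\theta)D(\xi^-\|m_\theta)+\theta D(\xi^+\|m_\theta)-\theta\lambda,\tag{1}$$

$$\varphi_\xi'(\theta)=D(\xi^+\|m_\theta)-D(\xi^-\|m_\theta)-\lambda.\tag{2}$$

Hence $J(\xi)=0$ exactly when $\varphi'_\xi(0+)=D(\xi^+\|\xi^-)-\lambda\le0$. Since $J$ is continuous on a compact set, $\mathcal F_\gamma$ is closed and $I$ is bounded away from zero outside any neighborhood of it. Theorem 4.1 and the Borel–Cantelli lemma give containment. Theorem 4.2 gives minimality. □

## 5 Long-Run Average Costs

Let $c:\Sigma\to\mathbb R$ be a cost, and let $\rho_0$ be the largest mean cost of a cycle in the automaton. Equivalently, $\rho_0$ is the least rate for which there is a $B\ge0$ such that every $n$ consecutive letters of a word in $T$ cost at most $\rho_0n+B$. By Corollary 4.3, the best almost-sure bound on the long-run average cost of twins is

$$\rho(\gamma)=\max_{x\in\mathcal F_\gamma}\langle c,x\rangle.$$

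The *excess* of a path is the sum of $c-\rho_0$ over its edges; paths may repeat vertices. A vertex is *critical* if it lies on a cycle of zero excess. A path is *connecting* if both of its ends are critical.

**Theorem 5.1.** *For every $\gamma$, we have $0\le\rho(\gamma)-\rho_0\le B\sqrt{\lambda/2}$. As $\gamma\to1$, the order of $\rho(\gamma)-\rho_0$ is given by the first case that applies.*

| Case | Condition | $\rho(\gamma)-\rho_0$ |
|---|---|---|
| (a) | Some connecting path has positive excess | $\Theta((1-\gamma)^{1/2})$ |
| (b) | Some connecting path of zero excess has an edge of positive excess | $\Theta((1-\gamma)^{3/4})$ |
| (c) | Some edge has positive excess | $\Theta(1-\gamma)$ |
| (d) | Otherwise | $0$ |

The proof is in Appendix B.4. For rational costs, maximum mean cycle and longest path computations identify the case in polynomial time. Appendix A shows that all three exponents occur and that the constant in the first bound is optimal. In case (a), keeping every twin within $\epsilon$ of the constrained rate requires an effective horizon $1/(1-\gamma)$ of order $\epsilon^{-2}$.

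## References

K. Chatterjee, L. de Alfaro, and T. A. Henzinger. Trading memory for randomness. In *QEST*, 2004.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular reward machines. arXiv:2308.07469, 2023.

K. C. Kalagarla, R. Jain, and P. Nuzzo. Synthesis of discounted-reward optimal policies for Markov decision processes under linear temporal logic specifications. arXiv:2011.00632, 2020.

R. Laroche, R. Tachet des Combes, and J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1), 1991.

D. Mambelli, S. Bongers, O. Zoeter, M. T. J. Spaan, and F. A. Oliehoek. When do off-policy and on-policy policy gradient methods align? arXiv:2402.12034, 2024.

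D. Perrin and J.-É. Pin. *Infinite Words*. Elsevier, 2004.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Y. Savas, C. K. Verginis, M. Hibbard, and U. Topcu. On minimizing total discounted cost in MDPs subject to reachability constraints. arXiv:2103.09295, 2021.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4), 2000.

S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 36(5), 1990.

C. K. Zeitler, K. Miller, S. Mitra, J. Schierman, and M. Viswanathan. Optimizing rewards while meeting ω-regular constraints. *Reinforcement Learning Journal*, 2024.

## A Examples

**Example A.1 (At most once).** Let $T=a^\omega\cup a^*ba^\omega$, with $c(a)=0$ and $c(b)=1$. The automaton has two $a$-loops joined by a $b$-edge. Here $\rho_0=0$ and $B=1$, and case (a) applies. Put mass $\frac12-\delta$ on the first loop, $\delta$ on the $b$-edge, and $\frac12$ on the second loop. Then

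$$D(\xi^+\|\xi^-)=D\big((\tfrac12-\delta,\tfrac12+\delta)\,\|\,(\tfrac12,\tfrac12)\big)=\sum_{j\ge1}\frac{(2\delta)^{2j}}{2j(2j-1)}.$$

Together with the upper bound in Theorem 5.1, this gives $\rho(\gamma)\sim\sqrt{(1-\gamma)/2}$. For $\gamma=0.995$ and $\delta=0.05$, the sum is less than $0.00501<\lambda$. Hence $0.05<\rho(0.995)<0.0501$.

**Example A.2 (Borrow and repay).** Let $T=a^\omega\cup a^*bda^\omega$, with costs $0,1,-1$ for $a,b,d$. Every connecting path has zero excess, and $bd$ contains a positive edge. Thus $\rho(\gamma)=\Theta((1-\gamma)^{3/4})$. If instead $c(d)=-2$, then case (c) applies and $\rho(\gamma)=\Theta(1-\gamma)$.

## B Proofs of results from Sections 3, 4 and 5

### B.1 Surviving Constraints

*Proof of Theorem 3.1.* Suppose $\sigma$ satisfies $(\Gamma^*R)^\omega$. By Proposition 2.1, $\sigma$ and $\sigma_*$ use the same state-action pairs with positive probability. So $\sigma_*$ produces only letters in $\Gamma$. Consider a reachable recurrent class of $\sigma_*$. The policy $\sigma$ enters it with positive probability, and from then on uses only its transitions. The class therefore contains a path labeled by a word in $R$. Once in the class, $\sigma_*$ almost surely traverses that path infinitely often. Thus the constraint survives.

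Conversely, suppose $T$ survives, and let $\Gamma$ be the set of letters occurring in $T$. We use the following standard facts (Perrin & Pin, 2004).

- ω-regular languages are closed under residuals and Boolean operations, and each non-empty one contains an ultimately periodic word.
- There is a morphism $w\mapsto[w]$ from $\Gamma^+$ to a finite semigroup such that membership of $w_1w_2\cdots$ in $T$ depends only on $[w_1],[w_2],\ldots$.
- Every word in $\Gamma^\omega$ factors as $uv_1v_2\cdots$, with all $[v_i]$ equal to one idempotent.

**Prefixes do not matter.** Let $uw$ and $u'w'$ be ultimately periodic words in $T$. Represent them by two deterministic lassos with disjoint actions, whose stems are longer than $u$ and $u'$ respectively. Identify the two initial states. Also identify the state after $u$ in the first lasso with the state after $u'$ in the second.

The policy that follows a randomly chosen lasso satisfies $T$. Its twin produces $uw'$ with positive probability, since there are no choices on the loops. Hence $uw'\in T$. By the first fact, all non-empty residuals of $T$ are equal, and so they equal $T$. Adding or removing a finite prefix over $\Gamma$ therefore preserves membership in $T$.

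**Recurring patterns suffice.** Let $R=\{v\in\Gamma^+\mid [v]\text{ is idempotent and }v^\omega\in T\}$. This is a union of classes of the morphism, so it is regular. A word factored as in the third fact is in $T$ exactly when $v_1^\omega\in T$. In particular, $T\subseteq(\Gamma^*R)^\omega$.

Now factor a word of $(\Gamma^*R)^\omega$ in this way. After merging factors, we may assume that $v_1=xvy$ with $v\in R$. Put $z=vyv_1xv$. Since $[v]$ and $[v_1]$ are idempotent, $[zz]=[vz]=[zv]=[z]$.

Consider the MDP formed by two cycles through the initial state, labeled $v$ and $z$. The policy producing $zv^\omega$ satisfies $T$. Its twin almost surely produces a concatenation of $v$'s and $z$'s with infinitely many $z$'s. Such a word splits into blocks with image $[z]$, so $z^\omega\in T$. Finally,

$$xz^\omega=(xvy)\,v_1\,(xvvy)\,v_1\,(xvvy)\cdots$$

is in $T$, and every displayed factor has image $[v_1]$. Hence $v_1^\omega\in T$, as required. □

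### B.2 The Upper Bound

*Proof of Theorem 4.1.* Order the edges of the automaton. Under $\sigma$, let $e_0e_1\cdots$ be the lexicographically least infinite run of the automaton on the trace, whether accepting or not. It exists almost surely and is a measurable function of the trace. Let $\mu$ be the law of $s_\tau$. For any non-negative random variables $Y_t$ determined by the run,

$$\mathbb E[Y_{\tau+1}]\le\gamma^{-1}\mathbb E[Y_\tau],\qquad \mathbb E[Y_0]\le(1-\gamma)^{-1}\mathbb E[Y_\tau].\tag{3}$$

Let $K(s,\cdot)$ be the conditional law of $(a_\tau,e_\tau,s_{\tau+1})$ given $s_\tau=s$. Draw $\tilde s_0\sim\iota$, and then successively draw $(\tilde a_t,\tilde e_t,\tilde s_{t+1})\sim K(\tilde s_t,\cdot)$. By (3) and induction, the law of each $\tilde s_t$ is absolutely continuous with respect to $\mu$, so $\mu$-null sets play no role. The states and actions drawn form a run of $\sigma_*$, and $\tilde e_t$ carries the letter $L(\tilde s_t,\tilde a_t)$. Consecutive edges need not be adjacent.

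Fix $\theta\in(0,1)$ and positive functions $f,g$ on $V$ with $(1-\theta)f+\theta g=1$. Let $\bar f(s)$ and $\bar g(s)$ be the expectations of $f(e^-)$ and $g(e^-)$ under $K(s,\cdot)$. Define

$$X_n=\prod_{t<n}\frac{f(\tilde e_t^-)}{\bar f(\tilde s_t)},\qquad Z_n=\prod_{t<n}\frac{g(\tilde e_t^+)}{\bar g(\tilde s_{t+1})}.$$

Each factor of $X_n$ has conditional mean 1, so $\mathbb E X_n=1$. To bound $Z_n$, define for $h\ge0$

$$(Uh)(s)=\int\frac{g(e^+)}{\bar g(s')}\,h(s')\,K(s,d(a,e,s')).$$

Under $\sigma$ we have $e_t^+=e_{t+1}^-$. Hence (3) gives

$$\mu(Uh)=\mathbb E\left[\frac{g(e_{\tau+1}^-)h(s_{\tau+1})}{\bar g(s_{\tau+1})}\right]\le\frac1\gamma\,\mathbb E\left[\frac{g(e_\tau^-)h(s_\tau)}{\bar g(s_\tau)}\right]=\frac{\mu(h)}\gamma.$$

Also by (3), $\iota\le\mu/(1-\gamma)$. Therefore $\mathbb E Z_n=\iota(U^n1)\le\gamma^{-n}/(1-\gamma)$.

We have $(1-\theta)\bar f+\theta\bar g=1$. Thus $\bar f^{1-\theta}\bar g^\theta\le1$ by the inequality of means, while $\bar f\le1/(1-\theta)$ and $\bar g\le1/\theta$. Pairing the factors at times $1,\ldots,n-1$ gives

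$$\prod_{t<n}\bar f(\tilde s_t)^{1-\theta}\,\bar g(\tilde s_{t+1})^\theta\le(1-\theta)^{-(1-\theta)}\theta^{-\theta}\le2.$$

By Hölder's inequality,

$$\mathbb E\prod_{t<n}f(\tilde e_t^-)^{1-\theta}g(\tilde e_t^+)^\theta\le2\,\mathbb E[X_n^{1-\theta}Z_n^\theta]\le\frac{2\exp(n\theta\lambda)}{1-\gamma}.\tag{4}$$

By continuity, the outer inequality extends to non-negative $f,g$.

Let $\xi$ be a possible empirical distribution of $\tilde e_0,\ldots,\tilde e_{n-1}$. Take $f=\xi^-/m_\theta$ and $g=\xi^+/m_\theta$, with both equal to 1 where $m_\theta=0$. When the empirical distribution is $\xi$, equation (1) shows that the product in (4) equals $\exp(n\varphi_\xi(\theta)+n\theta\lambda)$. Applying Markov's inequality and optimizing over $\theta$, this event has probability at most $2\exp(-nJ(\xi))/(1-\gamma)$. Summing over the at most $(n+1)^{|E|}$ possible $\xi$ with $\xi^\Sigma\in F$ proves the theorem. □

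### B.3 The Lower Bound

*Proof of Theorem 4.2.* We first build an MDP from any $\xi\in\mathcal D(E)$ with full support and any $\theta\in[0,1)$ with $\varphi_\xi'(\theta)<0$. Every vertex has an outgoing edge, so $\xi^-$ and $m=m_\theta$ are positive. In particular, (2) also holds at $\theta=0$.

**Parameters.** Define

$$p(e)=\xi(e)\frac{m(e^-)}{\xi^-(e^-)},\qquad \ell_e=\lambda+\ln\frac{\xi(e)\,m(e^+)}{p(e)\,\xi^+(e^+)}.$$

Then $p\in\mathcal D(E)$, $p^-=m$, and $D(\xi\|p)=D(\xi^-\|m)$. By (2), $\sum_e\xi(e)\ell_e=-\varphi'_\xi(\theta)>0$. Choose $0<h<-\varphi'_\xi(\theta)/2$, and put $d_e=\lfloor\ell_e/h\rfloor-1$. Since $\ell_e-2h<hd_e\le\ell_e-h$, we get

$$\sum_e\xi(e)d_e>0,\qquad \gamma\sum_{e:\,e^+=j}p(e)\exp(hd_e)\le\exp(-h)\,m(j)\quad(j\in V).\tag{5}$$

**The MDP.** For an integer $k\ge2$, let $N=k\max_e|d_e|$. The states are a *hub* and the *levels* $0,\ldots,N$.

At level $y$, the actions are the edges $e\in E$, labeled by their letters. If $y+d_e$ is a level, action $e$ leads there with probability $1-1/k$ and to the hub with probability $1/k$. Otherwise it leads to the hub. At the hub there is one action for each letter and each state, which produces that letter and moves to that state.

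**The policy.** While on the levels, $\sigma$ remembers a vertex $j$. It picks an edge $e$ out of $j$ with probability $p(e)/m(j)$ and replaces $j$ by $e^+$. Let $P$ be the resulting substochastic matrix on pairs $(y,j)$, where a move to the hub stops the process. Put

$$w(y,j)=m(j)\exp(-hy),\qquad \nu=w-\gamma wP.$$

By (5), $(1-\exp(-h))w\le\nu\le w$.

For each $j$, fix a word $u_j$ leading from an initial vertex to $j$, taking it non-empty if $j$ has an incoming edge. Draw $(y,j)$ with probability $\nu(y,j)\gamma^{-|u_j|}/W$. The normalizing constant $W$ is bounded independently of $k$.

- If $u_j$ is empty, start at level $y$.
- Otherwise, start at the hub and produce $u_j$ there, moving to level $y$ with its last letter.

This specifies $\iota$, and the policy draws $(y,j)$ conditionally on the initial state. It then moves on the levels as above, starting from vertex $j$. Almost surely it eventually moves to the hub. From then on it uses self-loops to produce a word accepted from its current vertex. Thus $\sigma$ satisfies $T$.

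**The twin.** The expected discounted numbers of visits to the pairs $(y,j)$ form the unique solution of $o=\nu/W+\gamma oP$. This solution is $w/W$. Consequently, at every level, the twin draws its action from $p$.

Fix a vertex $j$ with an incoming edge. The expected discounted number of moves from the hub to level 0 is at least $\nu(0,j)/W$. The discounted time spent at the hub is at most $1/(1-\gamma)$. So the twin moves from the hub to level 0 with probability at least some $\alpha>0$ independent of $k$.

By (5), the walk whose steps are $d_e$, with $e$ drawn independently from $\xi$, has positive drift. Started at 0, it stays non-negative forever with some probability $\beta>0$.

**The exponent.** Fix $\delta>0$. Call a sequence of $k$ edges *good* if its partial sums of $d_e$ are non-negative, its empirical distribution is within $\delta$ of $\xi$, and its average of $\ln(\xi(e)/p(e))$ is at most $D(\xi\|p)+\delta$. By the law of large numbers, good sequences have $\xi^{\otimes k}$-probability at least $\beta/2$ for large $k$.

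From the hub, consider the event that the twin moves to level 0, plays a good sequence, and first returns to the hub on its last edge. Since $(1-1/k)^k\ge1/4$, this event has probability at least

$$\frac{\alpha\beta}{8k}\exp\big(-k(D(\xi\|p)+\delta)\big).$$

The hub has positive initial probability, and these blocks of $k+1$ steps can be repeated. Suppose $\xi^\Sigma$ is in the interior of $G$. Taking $\delta$ small and then $k$ large gives

$$\liminf_n\tfrac1n\ln\Pr\nolimits_{\sigma_*}(\hat x_n\in G)\ge-D(\xi^-\|m_\theta)-\epsilon/2.\tag{6}$$

It remains to choose $\xi$ and $\theta$. By continuity, there is a fully supported $\xi$ with $\xi^\Sigma$ interior to $G$ and $J(\xi)<I(x)+\epsilon/2$. Let $\theta_*$ be the largest maximizer of $\varphi_\xi$. We have $\theta_*<1$, because $\varphi_\xi(1)=-\lambda<0$. Moreover, $\theta_*\varphi'_\xi(\theta_*)=0$, and $\varphi'_\xi(\theta)<0$ for $\theta_*<\theta<1$. By (1) and (2),

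$$D(\xi^-\|m_\theta)=\varphi_\xi(\theta)-\theta\varphi'_\xi(\theta)\longrightarrow J(\xi)\qquad\text{as }\theta\downarrow\theta_*.$$

With $\theta$ close enough to $\theta_*$, (6) proves the first assertion.

**Almost-sure convergence.** Suppose $I(x)=0$. By (2), $x$ is the letter distribution of some $\xi$ with $D(\xi^+\|\xi^-)\le\lambda$. Mix in a little of the uniform distribution on a cycle. By convexity, this makes the inequality strict. Then mix in a sufficiently small amount of the uniform distribution on $E$, whose divergence is finite. We obtain a fully supported $\xi$ with $\xi^\Sigma$ interior to $G$ and $\varphi'_\xi(0)<0$.

Apply the construction with $\theta=0$, so that $p=\xi$. The hub is reachable from every state, so the twin has one recurrent class and $\hat x_n$ has a constant almost-sure limit. The mean return time to the hub is at least $\alpha\beta k/4$. At all other states, letters have distribution $\xi^\Sigma$. The limit is therefore within $O(1/k)$ of $\xi^\Sigma$, and lies in $G$ for large $k$. □

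### B.4 Average Costs

*Proof of Theorem 5.1.* Subtract $\rho_0$ from $c$, so that cost and excess coincide, and regard $c$ as a function on edges. Implicit constants depend only on the automaton and $c$. A cycle of zero cost shows that $\rho(\gamma)\ge0$. Case (d) is then immediate.

Let $h(i)\in[0,B]$ be the largest cost of a possibly empty path from $i$. Then $c(e)\le h(e^-)-h(e^+)$. If $D(\xi^+\|\xi^-)\le\lambda$, Pinsker's inequality gives

$$\langle c,\xi\rangle\le\langle h,\xi^--\xi^+\rangle\le B\sqrt{\lambda/2}.$$

**Upper bounds.** Let $D(\xi^+\|\xi^-)\le\lambda$ and $\langle c,\xi\rangle\ge0$. For $C\subseteq V$, put $S(C)=\sum_{i\notin C}(\xi^-(i)+\xi^+(i))$. Suppose that every path with both ends in $C$ has cost at most zero. Let $C'$ contain the critical vertices and the vertices of all such paths of cost zero. We claim that

$$\langle c,\xi\rangle+S(C')=O\big(\sqrt{\lambda S(C)}\big).\tag{7}$$

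By flow decomposition, $\xi$ is a non-negative combination of simple cycles and simple paths in which the paths with an end at $i$ have total coefficient $|\xi^+(i)-\xi^-(i)|$. Let $\zeta$ be the total coefficient of the paths with an end outside $C$. The Cauchy–Schwarz inequality and the bound $\sum_i(\sqrt{\xi^+(i)}-\sqrt{\xi^-(i)})^2\le D(\xi^+\|\xi^-)$ give

$$\zeta\le\sum_{i\notin C}|\xi^+(i)-\xi^-(i)|\le\sqrt{2\lambda S(C)}.$$

All other pieces have cost at most zero, so $\langle c,\xi\rangle=O(\zeta)$. There are finitely many possible pieces and $\langle c,\xi\rangle\ge0$, so the pieces of negative cost have total coefficient $O(\zeta)$. The pieces that remain lie inside $C'$. Hence $S(C')=O(\zeta)$, which proves (7).

Let $C_0$ be the set of critical vertices, and let $C_1\supseteq C_0$ be the set of vertices on connecting paths of cost zero.

- Applying (7) to $(\emptyset,C_0)$ bounds both $\langle c,\xi\rangle$ and $S(C_0)$ by $O(\lambda^{1/2})$.
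- If (a) fails, we may apply (7) to $(C_0,C_1)$. This gives $\langle c,\xi\rangle=O(\lambda^{3/4})$.
- If (b) also fails, connecting paths of cost zero have only edges of cost zero. Every path with ends in $C_1$ then extends to a connecting path of the same cost. We may therefore apply (7) to $(C_1,C_1)$. This gives $S(C_1)=O(\lambda)$, and then $\langle c,\xi\rangle=O(\lambda)$.

**Lower bounds.** Identify a path with its vector of edge counts. Let $z$ be a sum of zero-cost cycles covering $C_0$. We use the inequality

$$D(\xi^+\|\xi^-)\le\sum_i\frac{(\xi^+(i)-\xi^-(i))^2}{\xi^-(i)},$$

where $0/0=0$. Below, $t\in(0,1)$ is a parameter.

In case (a), take a connecting path $\pi$ of positive cost, and let $\xi\propto z+t\pi$. Only the ends of $\pi$ can be unbalanced, and they have mass $\Omega(1)$. The divergence is $O(t^2)$ and the cost is $\Omega(t)$. Choose $t$ to be a small multiple of $\lambda^{1/2}$.

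In case (b), take a connecting path $\pi$ of cost zero with a positive edge $e$, and let $\xi\propto z+t^2\pi+t^3e$. Critical vertices have imbalance $O(t^2)$ and mass $\Omega(1)$. Any other unbalanced vertex is an end of $e$ in the interior of $\pi$, so it has imbalance $O(t^3)$ and mass $\Omega(t^2)$. The divergence is $O(t^4)$ and the cost is $\Omega(t^3)$. Choose $t$ to be a small multiple of $\lambda^{1/4}$.

In case (c), take an infinite path $e_0e_1\cdots$ with $c(e_0)>0$. For a sufficiently small fixed $\kappa>0$, the distribution $p=(1-\kappa)\sum_j\kappa^je_j$ has positive cost. It also satisfies $p^+\le p^-/\kappa$. By convexity, $\xi=tp+(1-t)z/\|z\|_1$ has divergence at most $t\ln(1/\kappa)$, and its cost is $\Omega(t)$. Choosing $t=\lambda/\ln(1/\kappa)$ completes the proof. □
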